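# Generalized Topic Modeling with Few or No Clean Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the generalized topic model of Blum and Haghtalab, a document is a pair of correlated feature vectors that share a mixture over $k$ topics. A fraction $p_0$ of the documents is observed cleanly, and the rest carry Gaussian noise. Their main theorem learns the topics when $p_0>0$, the features are bounded, and the noise is dominated by the variation between the two vectors. They left the case $p_0=0$ open.

For every $p_0>0$, we give an efficient algorithm whose sample size does not depend on the noise level, the size of the features, any eigenvalue, or the shape of the topic simplex. Its dependence on the accuracy $\epsilon$ is optimal. For $p_0=0$, we show that polynomially many samples do not suffice, even for two topics: $\exp(\Theta(\epsilon^{-1/2}\ln^2(1/\epsilon)))$ samples are necessary and sufficient when nearly pure documents are polynomially rare. We also determine the order of the exponent for every noise level and every $p_0$. The same method estimates a convex support from $m$ noisy points at rate $(\ln\ln m)^4/(\ln m)^2$, which settles the exponent left open by Brunel, Klusowski and Yang.

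## 1 Introduction

Algorithms with provable guarantees for topic modeling usually treat a document as a bag of independently drawn words (Anandkumar et al., 2012; Arora et al., 2013). Blum and Haghtalab (2016) proposed a model without this independence. A document has two paragraphs, each described by a feature vector. The paragraphs may be correlated in complicated ways, but one unknown linear map sends both to the document's topic mixture. The goal is to learn this map from unlabeled documents.

Their main theorem lets most documents be noisy, as long as a fraction $p_0>0$ is clean. The algorithm estimates the span of the topics, discards projected points in regions of low density, and looks for the corners of what remains. Each step has a cost. The first restricts the noise level and uses order $1/\epsilon^2$ samples. The other two lose factors that depend on the number of topics and on the angles between them.

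We first show that these costs can be avoided. The two paragraphs of a clean document agree exactly on the span of the topics, and those of a noisy document do not. A rough estimate of the span therefore lets us pick out some clean documents, and these determine the span exactly. From then on, every noisy document can be recognized. Let $g(\epsilon)$ bound from below the probability that a document is within $\epsilon$ of a given pure topic. After a polynomial number of samples that does not depend on $\epsilon$, we need only $O(\ln k/(p_0\,g(\epsilon/12)))$ more (Theorem 3.1).

What if no document is clean? Blum and Haghtalab (2016, Section 5.2) asked whether polynomially many samples still suffice. The answer is no, even with two topics that each appear in pure form a quarter of the time (Theorem 5.1). The topics can nevertheless be learned, and we give an algorithm that matches the lower bound up to constants in the exponent (Theorem 4.1). Together, the two algorithms cover all values of $p_0$ (Corollary 5.2).

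The case $p_0=0$ is related to estimating the boundary of a support from noisy observations (Goldenshluger and Tsybakov, 2004; Meister, 2006). The closest result is that of Brunel, Klusowski and Yang (2021). They estimate a convex support at rate $\ln\ln m/\sqrt{\ln m}$, which corresponds to $\exp(\tilde O(\epsilon^{-2}))$ samples. Our exponent is $\tilde O(\epsilon^{-1/2})$, in their setting as well (Theorem 5.4). For a bounded one-dimensional mixing distribution, Wu and Yang (2020) obtain Wasserstein error $O(\ln\ln m/\ln m)$. Nguyen et al. (2026) obtain much faster rates for an atom separated by a fixed gap from the rest of the support. A topic need not be separated in this way, since documents may be arbitrarily close to pure.

## 2 Preliminaries

Let $2\le k<n$, and let $V=(v_1,\dots,v_k)\in\mathbb R^{n\times k}$ have independent columns. A document is a random pair $(x^1,x^2)$ of vectors in $\mathbb R^n$ with $V^\top x^1=V^\top x^2=w$, where $w$ lies in the probability simplex $\Delta_k$. The topics are the columns $a_i$ of $A=V(V^\top V)^{-1}$. Thus the pseudoinverse of $A$ is $A^+=V^\top$, the orthogonal projection onto the span of the topics is $P=AV^\top$, and $Px^j=Aw$. The difference $d=x^1-x^2$ lies in $N=\ker P$.

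Independently of the document, with probability $p_0$ the learner sees $(\hat x^1,\hat x^2)=(x^1,x^2)$, and we call the document *clean*. Otherwise each paragraph is perturbed by an independent $\mathcal N(0,\sigma^2I_n)$ vector, where $\sigma>0$. We write $\hat d=\hat x^1-\hat x^2$.

We keep two assumptions of Blum and Haghtalab.

- **(A1)** For every proper subspace $Z$ of $N$, $\Pr[d\notin Z]\ge\zeta$.
- **(A2)** For all $i$ and $t\in(0,1]$, $\Pr[\|w-e_i\|_1\le t]\ge g(t)$.

Here $g$ is any nondecreasing function with values in $(0,1/2]$. It need not be a polynomial.

Let $\alpha\ge\max_i\|a_i\|$. We call $\hat A=(\hat a_1,\dots,\hat a_k)$ *$\epsilon$-accurate* if, after permuting its columns,
$$\|\hat a_i-a_i\|\le\epsilon\alpha\ \text{ for all }i,\qquad\text{and}\qquad\|\hat A^+x^j-w\|_1\le\epsilon\ \text{ almost surely}.$$
The second condition says that $\hat A^+$ predicts the mixture of a new unperturbed paragraph.

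Throughout, $\epsilon\le1/10$ and $\delta\le1/3$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column. The letter $C$ denotes absolute constants. Running times assume exact real arithmetic, with singular value decomposition and linear programming as primitives. Standard probabilistic facts are stated in Appendix B.

### The Earlier Guarantee

Theorem 4.1 of Blum and Haghtalab (2016) makes further assumptions. It requires $p_0>0$, $\|x^j\|\le M$, and $\epsilon\alpha=O(r\sigma\sqrt k)$, where $r\ge1$ grows as the corners of the topic simplex flatten. It also requires the eigenvalues of $\mathbb E[dd^\top]$ on $N$ to exceed $6\sigma^2+\delta_0$. It then recovers each $a_i$ to within $\epsilon\alpha$ from
$$\tilde O\left(\frac{n-k}{\zeta}+\frac{nr^2\sigma^2M^2(\sigma^2+M^2)}{\delta_0^2\alpha^2\epsilon^2}+\frac{M^4}{\delta_0^2}+\frac{k}{p_0\,g(\epsilon/(kr))}\right)\tag{1}$$
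samples. We know of no later improvement of this theorem.

## 3 The Case with Some Clean Documents

In this section we remove $\sigma$, $M$, $\delta_0$ and $r$ from both the assumptions and the bound.

**The Setting:** We assume only (A1), (A2) and $p_0>0$. The noise level is arbitrary and unknown, and the paragraphs need not have any finite moments.

**Algorithm and Analysis:** The clean differences lie in $N$, so finding $N$ is a robust subspace recovery problem with inlier fraction $p_0$. The general results on that problem do not give what we need. Hardt and Moitra (2013) require an inlier fraction above $1-k/n$. For smoothed outliers, Bhaskara et al. (2019) reach roughly $(1-k/n)^\ell$ in time $n^{O(\ell)}$. Bakshi and Kothari (2021) make distributional assumptions on the inliers, and Gao et al. (2025) give an approximate guarantee for a small fraction of outliers.

We instead use the isotropy of the noise. Step 1 below is the spectral step of Blum and Haghtalab. Without an eigenvalue assumption its output $\hat P$ may be far from $P$. It still nearly annihilates most clean differences, and this is enough to separate them from noisy ones.

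> **Algorithm 1: Some Clean Documents**
>
> **Input:** A source of documents. Set $\eta=\epsilon/12$, $m_0=n/(\zeta p_0)$, $m_2=\lceil20m_0\rceil$ and $m_1=\lceil Cn\zeta^{-2}(10m_2)^{4/k}\rceil$.
>
> **Phase 1:** Run Steps 1 and 2 independently $\lceil C\ln(1/\delta)\rceil$ times, and keep the most frequent subspace.
>
> 1. Draw $m_1$ documents, and let $\hat D$ have their differences as columns. Let $\hat P$ project onto the $k$ left singular vectors of $\hat D$ with the smallest singular values.
> 2. Draw $m_2$ new documents and sort their differences by increasing $\|\hat P\hat d\|$. Return the span of the shortest prefix of rank $n-k$, if there is one.
>
> **Denoising Phase:**
>
> 3. Let $P'$ project onto the orthogonal complement of the subspace kept. Draw $\lceil\ln(2k/\delta)/(p_0g(\eta))\rceil$ new documents. Let $S$ contain $P'\hat x^1$ for each document with $P'\hat d=0$.
>
> **Phase 2:** Run the following procedure, called Select$(S,\eta)$.
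>
> 4. On the span of $S$, define the norm $\|y\|_S=\min\{\sum_{z\in S}|c_z|:y=\sum_{z\in S}c_zz\}$.
> 5. Call $y\in S$ a *loner* if its $\|\cdot\|_S$-distance from the convex hull of $\{z\in S:\|z-y\|_S>8\eta\}$ exceeds $3\eta$.
>
> **Output:** A maximal set of loners whose pairwise $\|\cdot\|_S$-distances exceed $1$.

The first lemma, proved in Appendix A.1, shows that Phase 1 is exact.

**Lemma 3.2 (Phase 1).** *One run of Steps 1 and 2 returns $N$ with probability at least $2/3$.*

The loner rule is due to Arora et al. (2012), and Blum and Haghtalab use a Euclidean version of it. We apply it in a norm defined by the data, in the spirit of the ellipsoidal preconditioning of Gillis and Vavasis (2015). In this norm the topic simplex is almost regular, whatever its Euclidean shape. Each distance in Select is the value of a linear program.

Let $B\in\mathbb R^{n\times k}$ have rank $k$. Call a finite set $S=\{Bu:u\in\mathcal U\}$ *$\eta$-good for $B$* if every $u\in\mathcal U$ is within $\ell_1$ distance $\eta$ of $\Delta_k$, and every $e_i$ is within $\ell_1$ distance $\eta$ of $\mathcal U$. The next lemma is proved in Appendix A.2.

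**Lemma 3.3 (Phase 2).** *Let $0\le\eta\le1/100$, and let $S$ be $\eta$-good for $B$. Then Select$(S,\eta)$ returns $k$ points. In a suitable order they are the columns of $B\hat U$, where $\|\hat U-I\|_{1\to1}\le10\eta$.*

These lemmas give the main result of this section.

**Theorem 3.1 (Some Clean Documents).** *Assume (A1), (A2) and $p_0>0$, and let $m_0=n/(\zeta p_0)$. For every $\sigma$, Algorithm 1 returns an $\epsilon$-accurate matrix with probability at least $1-\delta$. It uses*
$$m=O\left(\Big(m_0+\frac{n}{\zeta^2}\,m_0^{4/k}\Big)\ln\frac1\delta+\frac{\ln(k/\delta)}{p_0\,g(\epsilon/12)}\right)$$
*samples and time polynomial in $m$ and $n$.*

*Proof.* By Lemma 3.2 and Hoeffding's inequality, $P'=P$ with probability at least $1-\delta/2$. In that case Step 3 almost surely keeps exactly the clean documents, so every point of $S$ has the form $Aw$ with $w\in\Delta_k$. By (A2) and a union bound over the topics, $S$ is $\eta$-good for $A$ with probability at least $1-\delta/2$.

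Lemma 3.3 then gives $\hat A=A\hat U$ with $\|\hat U-I\|_{1\to1}\le10\eta$. Hence $\|\hat a_i-a_i\|\le10\eta\alpha$, and
$$\|\hat A^+x^j-w\|_1=\|(\hat U^{-1}-I)w\|_1\le\frac{10\eta}{1-10\eta}\le\epsilon.\qquad\square$$

Compared with (1), the term in $1/\epsilon^2$ is gone, and the factor $k/g(\epsilon/(kr))$ has become $\ln k/g(\epsilon/12)$. If pure documents of every topic have positive probability, we may take $\eta=0$ and recover the topics *exactly* at any noise level. Blum and Haghtalab obtain exact recovery in their noiseless setting.

Our first term can exceed (1) at coarse accuracy when $\zeta p_0$ is very small. It does not grow as $\epsilon$ decreases, and Proposition 5.3 shows that order $(n-k)/(\zeta p_0)$ samples are necessary once $\sigma$ is unrestricted.

## 4 Removing the Clean Documents

We now turn to the case in which every document is noisy.

**The Setting:** Let $p_0=0$, and let $\sigma$ be known. We assume (A2) and the following condition, which places no restriction on $\sigma$.

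- **(A3)** $\|x^j\|\le M$, and the eigenvalues of $\mathbb E[dd^\top]$ on $N$ are at least $\delta_0>0$.

We take $M\ge\alpha$ without loss of generality. Let $\nu\ge\max_i\|v_i\|$, and note that $\nu\alpha\ge v_1\cdot a_1=1$. The learner knows these bounds. The quantity $s=\sigma\nu$ bounds the standard deviation of the noise in each weight $v_i\cdot\hat x^j$. Define
$$\lambda(t)=\ln\frac1{g(t)},\qquad\psi(\Lambda)=\Lambda\ln\big(1+(s^2\Lambda)^{1/3}\big),\qquad\Psi(t)=\lambda(t)+\psi\Big(\frac{\lambda(t)}{\sqrt t}\Big).$$
The function $\Psi$ will be the exponent of the sample complexity. With $\lambda=\lambda(\epsilon)$, it has three regimes:
$$\Psi(\epsilon)\asymp\begin{cases}\lambda&\text{if }s\sqrt\lambda\le\epsilon,\\ (s\lambda^2/\epsilon)^{2/3}&\text{if }\epsilon\le s\sqrt\lambda\le\epsilon^{1/4},\\ (\lambda/\sqrt\epsilon)\ln(2s^2\lambda/\sqrt\epsilon)&\text{if }s\sqrt\lambda\ge\epsilon^{1/4}.\end{cases}$$

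**Algorithm and Results:** We replace clean documents by weighted averages of the unobserved, unperturbed paragraphs. If the weights are nonnegative, the projected average lies in the topic simplex. If they also grow quickly in a suitable direction, it lies near a corner. Bhattacharyya and Kannan (2020) likewise find corners by averaging, over subsets of the observed data.

Two classical tools let us estimate such averages. Chebyshev polynomials give fast growth at low degree, as in the analysis of the Lanczos method (Kuczyński and Woźniakowski, 1992). Adding *imaginary* Gaussian noise cancels the real noise in expectation (Stefanski, 1989). When the noise is small, we also damp the polynomial by an exponential, which gives the middle regime of $\Psi$.

> **Algorithm 2: No Clean Documents**
>
> **Input:** A source of documents. Set $\eta=\epsilon/500$ and $\rho=\eta/(2k\nu M)$. Take $m_1$ from Lemma 4.2, $f$ from Lemma 4.3 with $\lambda=\lambda(\eta)$, and $m_2$ from Lemma 4.4.
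>
> **Phase 1:**
>
> 1. Compute $\hat P$ from $m_1$ documents, as in Step 1 of Algorithm 1.
>
> **Denoising Phase:**
>
> 2. Draw $m_2$ new documents. For each, draw $z\sim\mathcal N(0,I_n)$ and form the complex vector $y=\hat P(\hat x^1+\mathrm i\sigma z)$.
> 3. For $\vartheta$ in the range of $\hat P$, let $\hat H(\vartheta)$ and $\hat G(\vartheta)$ be median-of-means estimates of $\mathbb E\operatorname{Re}f(\vartheta^\top y)$ and $\mathbb E\operatorname{Re}[y\,f(\vartheta^\top y)]$. Estimate the latter coordinatewise in an orthonormal basis of that range.
> 4. Let $\Theta$ be a $1/(4\alpha)$-net, of size at most $(C\nu\alpha)^k$, of the ball of radius $2\nu$ in the range of $\hat P$. For each $\theta\in\Theta$, scan $\vartheta=t\theta$ over $t=(1+\eta)^j/(2\nu\alpha)\le2$, for $j=0,1,\dots$. At the first $\vartheta$ with $\hat H(\vartheta)\ge2$, if any, add $\hat G(\vartheta)/\hat H(\vartheta)$ to $S$ and end the scan.
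>
> **Phase 2 and Output:** Return Select$(S,41\eta)$.

**Theorem 4.1 (No Clean Documents).** *Assume (A2), (A3) and $p_0=0$. Algorithm 2 returns an $\epsilon$-accurate matrix with probability at least $1-\delta$. It uses*
$$m=O\left(\Big(1+\frac{(ksM)^4}{\delta_0^2\epsilon^4}\Big)\Big(n+\ln\frac1\delta\Big)+\frac{M^2}{\delta_0}\ln\frac n\delta\right)+\frac{k^4(\nu\alpha+s)^2}{\epsilon^2}\ln\Big(\frac{\nu\alpha}{\epsilon\delta}\Big)\,e^{O(\Psi(\epsilon/500))}$$
*samples and time $(C\nu\alpha)^k\,\mathrm{poly}(m,n)$.*

The proof rests on three lemmas. They are proved in Section 4.1, Appendix C and Section 4.2, respectively.

**Lemma 4.2 (Phase 1).** *A sample of size $m_1=O\big((1+\frac{\sigma^4}{\delta_0^2\rho^4})(n+\ln\frac1\delta)+\frac{M^2}{\delta_0}\ln\frac n\delta\big)$ gives $\|\hat P-P\|\le\rho$ with probability at least $1-\delta/2$.*

**Lemma 4.3 (Weight Function).** *Let $0<\eta\le1/100$, $\lambda\ge\ln2$, $s>0$, and $\Psi=\lambda+\psi(\lambda/\sqrt\eta)$. There is an explicit entire function $f$, of at most exponential growth and nonnegative on $\mathbb R$, such that for real $x$:*

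1. *If $|x|\le1$, then $(1-|x|)f(x)\le2\eta$.*
2. *If $|x|\ge1+\eta$, then $f(x)\ge3e^\lambda$.*
3. *If $|x|\le1+8\eta$ and $0\le s'\le4s$, then $\mathbb E|f(x+s'(Z+\mathrm iZ'))|^4\le e^{C\Psi}$, where $Z,Z'$ are independent standard normals.*

**Lemma 4.4 (Denoising).** *Suppose $\|\hat P-P\|\le\rho$. With $m_2=k^4(\nu\alpha+s)^2\epsilon^{-2}\ln(\frac{\nu\alpha}{\epsilon\delta})\,e^{O(\Psi(\eta))}$, the set $S$ is $41\eta$-good for $B=\hat PA$ with probability at least $1-\delta/2$.*

We record some consequences of $\|\hat P-P\|\le\rho$. Since $\rho\le1/2$, every $u\in\mathbb R^k$ satisfies $|u_i|=|v_i\cdot Au|\le2\nu\|Bu\|$. So $B$ has rank $k$, its range is that of $\hat P$, and the rows of $B^+$ have norm at most $2\nu$. For a paragraph $x$ with mixture $w$, put $u=B^+x$. Then $B(u-w)=\hat P(I-P)x$ has norm at most $\rho M$. Therefore
$$\hat Px=Bu,\qquad\|u-w\|_1\le2k\nu\rho M=\eta.\tag{2}$$

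*Proof of Theorem 4.1.* By Lemmas 4.2, 4.4 and 3.3, with probability at least $1-\delta$ the output is $\hat A=B\hat U$ with $\|\hat U-I\|_{1\to1}\le410\eta$. Then $\|\hat a_i-a_i\|\le410\eta\alpha+\rho\alpha\le\epsilon\alpha$. By (2),
$$\|\hat A^+x-w\|_1=\|\hat U^{-1}u-w\|_1\le\frac{410\eta(1+\eta)}{1-410\eta}+\eta\le\epsilon.$$
The sample size is $m_1+m_2$. Step 4 takes time $|\Theta|\,\mathrm{poly}(m,n)$.

It remains to bound the cost of Select, which is polynomial in $|S|\le|\Theta|$. Run naively, it would raise the factor $(C\nu\alpha)^k$ to a constant power. Appendix A.3 shows that the conclusion of Lemma 3.3 can be reached in time $|S|\,\mathrm{poly}(n,1/\eta)$, and we use that implementation. $\square$

### 4.1 Proof of Lemma 4.2 — Phase 1

Let $D$ be the matrix of unperturbed differences. Since $\|d\|^2\le4M^2$, Proposition B.3 shows that the eigenvalues of $DD^\top/m_1$ on $N$ are at least $\delta_0/2$, except with probability $ne^{-m_1\delta_0/(32M^2)}\le\delta/4$.

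Apply Claim A.1 with $t=\sqrt{2\ln(12/\delta)}$. With probability at least $1-\delta/2$, every unit $\theta$ in the range of $\hat P$ satisfies
$$\frac{\delta_0}2\|(I-P)\theta\|^2\le\frac{\|D^\top\theta\|^2}{m_1}\le\frac{64\sigma^2(\sqrt n+t)}{\sqrt{m_1}}\le\frac{\delta_0}2\rho^2.$$
Orthogonal projections of equal rank satisfy $\|\hat P-P\|=\|(I-P)\hat P\|$, and the lemma follows. $\square$

### 4.2 Proof of Lemma 4.4 — Denoising

Condition on $\hat P$. Write $y=\xi+\omega$, where $\xi=\hat Px^1=Bu$ as in (2). The vector $\omega$ is independent of the document, and its real and imaginary parts are independent $\mathcal N(0,\sigma^2\hat P)$ vectors.

**The estimates are unbiased.** For real $\varphi$, the vector $e^{\mathrm i\varphi}\omega$ has the same law as $\omega$. Let $F$ be entire with at most exponential growth. Averaging over $\varphi$ and using the mean value property gives $\mathbb E[F(\xi+\omega)\mid\xi]=F(\xi)$. So the expectations in Step 3 equal
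$$H(\vartheta)=\mathbb Ef(\vartheta\cdot\xi),\qquad G(\vartheta)=\mathbb E[\xi f(\vartheta\cdot\xi)].$$

**Concentration.** Let $h(\vartheta)=\max_i|\vartheta\cdot Be_i|$. Call a point $\vartheta=t\theta$ of Step 4 *safe* if $h(\vartheta)\le1+6\eta$. This does not depend on the new sample.

For safe $\vartheta$ we have $|\vartheta\cdot\xi|\le(1+\eta)h(\vartheta)\le1+8\eta$ and $\sigma\|\vartheta\|\le4s$. So $\mathbb E|f(\vartheta^\top y)|^4\le e^{C\Psi(\eta)}$ by Lemma 4.3(3). Each coordinate of $y$ has fourth absolute moment at most $C(\alpha+\sigma)^4$. By Cauchy–Schwarz, each coordinate of $yf(\vartheta^\top y)$ has second absolute moment at most $(\alpha+\sigma)^2e^{C\Psi(\eta)}$.

Apply Proposition B.4 with accuracy $\eta/2$ for $H$ and accuracy $\eta/(4k^{3/2}\nu)$ for each coordinate of $G$. Take a union bound over the $O(|\Theta|\eta^{-1}\ln(4\nu\alpha))$ safe points. For the stated $m_2$, with probability at least $1-\delta/2$,
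$$|\hat H-H|\le\eta/2\quad\text{and}\quad\|B^+(\hat G-G)\|_1\le\eta/2\qquad\text{at every safe point.}\tag{3}$$
Assume (3) from now on.

**Only safe points are visited.** Each scan starts with $h\le1$. Suppose it visits a safe point with $h(\vartheta)\ge1+4\eta$, and let $i$ attain the maximum in $h(\vartheta)$. By (A2) and (2), with probability at least $g(\eta)$ we have $\|u-e_i\|_1\le2\eta$. In that event $|\vartheta\cdot\xi|\ge(1-2\eta)(1+4\eta)\ge1+\eta$. Lemma 4.3(2) gives $H(\vartheta)\ge3$, so the scan stops.

A scan therefore continues only from points with $h<1+4\eta$. The next point has $h<(1+4\eta)(1+\eta)\le1+6\eta$, so it is safe.

**Every point of $S$ is near the simplex.** Suppose a scan stops at $\vartheta$. Then $\hat H\ge2$ and $H\ge1$. Put $X=\vartheta\cdot\xi$ and
$$\bar u=\frac{\mathbb E[uf(X)]}H,\qquad\bar w=\frac{\mathbb E[wf(X)]}H,\qquad\hat u=\frac{B^+\hat G}{\hat H}.$$
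The point added to $S$ is $B\hat u$. Since $f\ge0$, we have $\bar w\in\Delta_k$ and $\|\bar u-\bar w\|_1\le\eta$. Moreover,
$$\hat u-\bar u=\frac{B^+(\hat G-G)+(H-\hat H)\bar u}{\hat H},$$
which has $\ell_1$ norm at most $\eta$ by (3). Hence $\|\hat u-\bar w\|_1\le2\eta$.

**Every corner is found.** Fix $i$, and take $\theta\in\Theta$ within $1/(4\alpha)$ of the $i$th row of $B^+$. Then $\theta\cdot Be_i\ge3/4$ and $|\theta\cdot Be_j|\le1/4$ for $j\ne i$. The last point of this scan has $h\ge3/(2(1+\eta))\ge1+4\eta$, so the scan stops at some $\vartheta$.

At that point $h=\vartheta\cdot Be_i\le1+6\eta$, and $|\vartheta\cdot Be_j|\le h/3$ for $j\neq i$. By (2), $X\ge-h/3-\eta h\ge-1/2$. For $x\in[-1/2,1]$ we have $1-x\le3(1-|x|)$, so Lemma 4.3(1) gives $(1-x)f(x)\le6\eta$. This also holds for $x>1$, where the left side is nonpositive. Therefore
$$1-6\eta\le\frac{\mathbb E[Xf(X)]}H=\vartheta\cdot B\bar u\le(1+6\eta)\Big(1-\tfrac23(1-\bar w_i)+\eta\Big).$$
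It follows that $\frac23(1-\bar w_i)\le13\eta$. Thus $\|\bar w-e_i\|_1=2(1-\bar w_i)\le39\eta$, and $\|\hat u-e_i\|_1\le41\eta$. $\square$

## 5 Lower Bounds, Extensions, and Open Problems

### 5.1 Matching Lower Bounds

The next theorem holds for all learners, whatever their running time. Its proof, in Appendix D.1, uses the moment-matching method (see Cai and Low, 2011; Wu and Yang, 2020).

**Theorem 5.1.** *Let $2\le k<n$, $s>0$, $p_0\in[0,1]$, $\epsilon\le1/300$ and $g\le1/(2k)$. Let $0<\ell\le\lambda(6\epsilon)/2$. There are two instances satisfying (A1)–(A3), with $\alpha=\zeta=\delta_0=1$, $\nu=2$, $\sigma=s/2$ and $M^2=1+n(2\sigma^2+1)$, that have the following property. Any learner that recovers all topics to Euclidean error $\epsilon$ with probability $2/3$ on both instances needs*
$$m\ge\frac{e^{-\ell}}{9\,g(6\epsilon)}\min\left\{\frac1{p_0},\ \exp\Big(\frac1{60}\,\psi\Big(\frac{\ell}{\sqrt{3\epsilon}}\Big)\Big)\right\}.$$
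*In both instances the eigenvalues of $\mathbb E[dd^\top]$ on $N$ exceed $6\sigma^2+\delta_0$.*

Fix $p_0>0$ and $s$, and take $\ell=\ln2$. For all small $\epsilon$ we get $m\ge1/(18p_0g(6\epsilon))$. So the last term of Theorem 3.1 is optimal, up to its logarithmic factor and the constant inside $g$. A larger choice of $\ell$ gives a bound for all $p_0$ at once.

**Corollary 5.2.** *Let $m^*$ be the least sample size that gives an $\epsilon$-accurate output with probability $2/3$ on all instances satisfying (A1)–(A3) with given parameters. Put*
$$\Phi(t)=\min\{\lambda(t)+\ln(1/p_0),\ \Psi(t)\}.$$
*Then*
$$\tfrac19\,e^{\Phi(6\epsilon)/120}\le m^*\le\mathrm{poly}\big(n,\tfrac1\zeta,\tfrac1\epsilon,s,\nu\alpha,\tfrac{M^2}{\delta_0}\big)\,e^{O(\Phi(\epsilon/500))}.$$
*The upper bound holds for all parameters. The lower bound holds for those of Theorem 5.1.*

*Proof.* For the lower bound, take $\ell=\lambda(6\epsilon)/2$ and use $\psi(\Lambda/\sqrt2)\ge\psi(\Lambda)/2$.

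For the upper bound, let $m'$ be the sample size of Theorem 4.1 with $\delta=1/6$. If $p_0\le1/(6m')$, then $m'$ documents are within total variation distance $1/6$ of a sample with $p_0=0$, so we run Algorithm 2. Otherwise $1/p_0\le6m'$, and we apply Theorem 3.1. $\square$

Now take $p_0=0$, fix the other parameters as in Theorem 5.1, and let $\epsilon\to0$. We obtain the following.

| Nearly pure documents | $\ln m^*$ | Optimal error from $m$ samples |
|---|---|---|
| $g(t)=ct^\beta$ with $\beta>0$ | $\Theta(\epsilon^{-1/2}\ln^2(1/\epsilon))$ | $\Theta((\ln\ln m)^4/(\ln m)^2)$ |
| $g(t)=c$ | $\Theta(\epsilon^{-1/2}\ln(1/\epsilon))$ | $\Theta((\ln\ln m)^2/(\ln m)^2)$ |

This answers the question of Blum and Haghtalab in the negative. They also pose a simpler form of it, in which one observes a single noisy point of the simplex. Our two instances share the same $P$, and $P\hat x^1$ is such a point, so the lower bound covers that form too.

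We next consider the first term of Theorem 3.1. The proof of the following is in Appendix D.2.

**Proposition 5.3.** *Let $g\le1/k$ and $p_0>0$. Suppose that for every $\sigma$, some learner is $\epsilon$-accurate with probability $0.9$ from $m$ samples on all instances satisfying (A1) and (A2) with $\alpha=1$. Then $m\ge(n-k)/(8\zeta p_0)$.*

If $\ln m_0\le k\le n/2$ and $p_0=O(\zeta)$, the first term of Theorem 3.1 is $O(m_0\ln(1/\delta))$. In this range it is therefore optimal for constant $\delta$.

### 5.2 Convex Supports

Brunel, Klusowski and Yang (2021) observe $m$ uniform points of a convex body, each perturbed by $\mathcal N(0,\sigma^2I)$ with $\sigma$ known. In fixed dimension at least two, they bound the minimax Hausdorff risk above by $O(\ln\ln m/\sqrt{\ln m})$. They bound it below by $\Omega((\ln m)^{-2/\tau})$ for every $\tau\in(0,1)$, and leave the gap open. With their lower bound, the next theorem shows that the risk is $(\ln m)^{-2+o(1)}$.

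**Theorem 5.4.** *For convex bodies $\mathcal K$ in the unit ball of $\mathbb R^k$, there is an estimator with expected Hausdorff error $O_{k,\sigma}((\ln\ln m)^4/(\ln m)^2)$.*

*Proof.* Let $\eta\le1/100$, and let $h_{\mathcal K}$ be the support function. Fix $\theta$ in an $\eta$-net of the unit sphere. For $x$ uniform in $\mathcal K$, put $Y=(\theta\cdot x+2)/3\in[1/3,1]$. Its upper endpoint is $h=(h_{\mathcal K}(\theta)+2)/3$. Shrinking $\mathcal K$ by the factor $\eta$ toward a maximizer of $\theta\cdot x$ shows that $\Pr[Y\ge(1-2\eta)h]\ge\eta^k$.

Take $f$ from Lemma 4.3 with $\lambda=k\ln(1/\eta)$ and $s=\sigma$. Scan $t=(1+\eta)^j\le4$ for $j\ge0$, estimating $\mathbb Ef(tY)$ as in Section 4.2. Stop when the estimate reaches $2$. With $\exp(O_{k,\sigma}(\eta^{-1/2}\ln^2(1/\eta)))$ samples, all estimates with $th\le1+6\eta$ have error at most $1$, for all net directions, except with probability $\eta$.

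As in Section 4.2, the scan stops with $th\le1+6\eta$ and $\mathbb Ef(tY)\ge1$. By Lemma 4.3(1), the latter forces $th\ge1-2\eta$. Hence $3/t-2$ is within $18\eta$ of $h_{\mathcal K}(\theta)$.

Output a compact convex subset of the unit ball whose support function is within $18\eta$ of all these estimates. If there is none, or some scan fails to stop, output the ball. The support functions are $1$-Lipschitz, so the Hausdorff error is at most $38\eta$ except with probability $\eta$. Finally, take $\eta=C_{k,\sigma}(\ln\ln m)^4/(\ln m)^2$. $\square$

### 5.3 Open Problems

The running time of Algorithm 2 has a factor exponential in $k$, which comes from the net. We do not know whether its sample size can be achieved in time polynomial in $m$, $n$ and $k$. We also do not know whether efficient algorithms need the term $n\zeta^{-2}m_0^{4/k}$ in Theorem 3.1. Finally, we have not determined the constant in the exponent of Corollary 5.2.

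## A Proofs for Section 3 — Some Clean Documents

### A.1 Proof of Lemma 3.2

We begin with a bound that holds for arbitrary differences.

**Claim A.1.** *Let $D$ be the matrix of the $m$ unperturbed differences in Step 1. Let $t>0$, $\Gamma=\sqrt n+t$ and $m\ge\Gamma^2$. For any $p_0\in[0,1]$, with probability at least $1-3e^{-t^2/2}$, every unit $\theta$ in the range of $\hat P$ satisfies $\|D^\top\theta\|^2\le64\sigma^2\Gamma\sqrt m$.*

*Proof.* Condition on $D$ and on which documents are noisy. Then $\hat D=D+E$, where $m'\le m$ columns of $E$ are independent $\mathcal N(0,2\sigma^2I_n)$ vectors and the others are zero.

Let the columns of $Q$ be an orthonormal basis of the row space of $D$. There are at most $n$ of them. The rows of $EQ$ are independent centered Gaussians with a common covariance at most $2\sigma^2I$. By Proposition B.1, with the stated probability, for all unit $\theta$,
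$$\|E\|\le\sqrt2\sigma(\sqrt{m'}+\Gamma),\qquad\|E^\top\theta\|\ge\sqrt2\sigma(\sqrt{m'}-\Gamma),\qquad\|EQ\|\le2\sqrt2\sigma\Gamma.$$
The first two bounds give $\|E\|^2-\|E^\top\theta\|^2\le16\sigma^2\Gamma\sqrt m$.

The map $D^\top$ vanishes on the $k$-dimensional range of $P$. By the Courant–Fischer theorem, the $k$ smallest singular values of $\hat D$ are at most $\|E\|$. So $\|D^\top\theta+E^\top\theta\|\le\|E\|$ for unit $\theta$ in the range of $\hat P$. Put $X=\|D^\top\theta\|$. Since $D^\top\theta$ lies in the range of $Q$, expanding the square gives
$$X^2\le16\sigma^2\Gamma\sqrt m+2X\|EQ\|\le16\sigma^2\Gamma\sqrt m+\tfrac12X^2+16\sigma^2\Gamma^2.$$
The claim follows from $\Gamma\le\sqrt m$. $\square$

We now prove the lemma. Set $\kappa^2=3072\,\sigma^2\zeta^{-1}\sqrt{n/m_1}$, and call a vector $x$ *short* if $\|\hat Px\|\le4\kappa\sqrt k$.

**Most clean differences are short.** Apply Claim A.1 with $t=3$. Except with probability $0.04$, every unit $\theta$ in the range of $\hat P$ has
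$$\|D^\top\theta\|^2/m_1\le256\sigma^2\sqrt{n/m_1}=\zeta\kappa^2/12.$$
So at most a $\zeta/12$ fraction of the columns $d$ of $D$ have $|\theta\cdot d|>\kappa$.

The sets $\{x:|\theta\cdot x|>\kappa\}$ are unions of two halfspaces, so they have VC dimension $O(n)$. Since $m_1\ge Cn/\zeta^2$, Proposition B.2 shows that their empirical and true probabilities all differ by at most $\zeta/12$, except with probability $0.05$. Fix a $\hat P$ for which both events hold. For a fresh $d$,
$$\Pr_d\big[|\theta\cdot d|>\kappa\|\theta\|\big]\le\zeta/6\qquad\text{for every }\theta\text{ in the range of }\hat P.\tag{4}$$

Now draw $\theta\sim\mathcal N(0,\hat P)$. For fixed $d$, we have $|\theta\cdot d|\ge\|\hat Pd\|/2$ with probability at least $0.6$. Also $\|\theta\|\le2\sqrt k$ with probability at least $3/4$. If $d$ is not short, these two events together imply $|\theta\cdot d|>\kappa\|\theta\|$, which thus has probability at least $1/3$. Averaging (4) over $\theta$ gives $\Pr[d\text{ is not short}]\le\zeta/2$.

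**The short clean differences span $N$.** Reveal new documents one at a time. While the short clean differences span a proper subspace of $N$, (A1) shows that the next document enlarges this span with probability at least $p_0\zeta/2$. The expected number of documents needed to span $N$ is at most $2m_0$. By Markov's inequality, $m_2$ documents suffice except with probability $0.1$.

**No noisy difference is short.** For a noisy document, $\hat P\hat d$ has density at most $(4\pi\sigma^2)^{-k/2}$ on the range of $\hat P$. A $k$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/k)^{k/2}$. So $\hat d$ is short with probability at most
$$\Big(\frac{8e\kappa^2}{\sigma^2}\Big)^{k/2}=\Big(\frac{(8e\cdot3072)^2\,n}{\zeta^2m_1}\Big)^{k/4}\le\frac1{10m_2},$$
if the constant in $m_1$ is large enough. Except with probability $0.1$, no noisy difference in Step 2 is short.

The failure probabilities sum to less than $1/3$. Outside these failures, the short differences form a prefix of the sorted list, are all clean, and span $N$. So Step 2 returns $N$. $\square$

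### A.2 Proof of Lemma 3.3

Identify $Bu$ with $u$, and write $|u|_S=\|Bu\|_S$. Choose $u^i\in\mathcal U$ with $\|u^i-e_i\|_1\le\eta$. Every element of $\mathcal U$ has $\ell_1$ norm at most $1+\eta$. The matrix $(u^1,\dots,u^k)$ has an inverse of $1\to1$ norm at most $1/(1-\eta)$. These two facts give
$$\frac{\|u\|_1}{1+\eta}\le|u|_S\le\frac{\|u\|_1}{1-\eta}\qquad\text{for all }u\in\mathbb R^k.\tag{5}$$

**Every loner is near a corner.** Let $u\in\mathcal U$, and choose $w\in\Delta_k$ with $\|u-w\|_1\le\eta$. Then $|u-\sum_iw_iu^i|_S\le2\eta/(1-\eta)\le3\eta$. So if $|u-u^i|_S>8\eta$ for all $i$, then $u$ is not a loner. A loner therefore satisfies $\|u-e_i\|_1\le8\eta(1+\eta)+\eta\le10\eta$ for some $i$.

**Each $u^i$ is a loner.** Suppose $u\in\mathcal U$ has $|u-u^i|_S>8\eta$, and choose $w$ as above. By (5), $\|u-u^i\|_1>7.9\eta$, so $\|w-e_i\|_1>5.9\eta$. On $\Delta_k$ the function $\|w-e_i\|_1=2(1-w_i)$ is affine, so this inequality is preserved by convex combinations. Hence any convex combination $\bar u$ of such points $u$ has $\|\bar u-u^i\|_1>3.9\eta$. By (5), $|\bar u-u^i|_S>3\eta$.

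Two loners near the same corner are at distance at most $20\eta/(1-\eta)<1$. Two loners near different corners are at distance at least $(2-20\eta)/(1+\eta)>1$. So the output has exactly one loner for each corner. $\square$

### A.3 A Faster Implementation of Phase 2

This subsection is needed only for the running time in Theorem 4.1. For $0<\eta\le1/100$, we obtain the conclusion of Lemma 3.3 in time $|S|\,\mathrm{poly}(n,1/\eta)$. We keep the notation of Appendix A.2.

**A small subset with almost the same norm.** First choose $k$ points of $S$ greedily, each as far as possible from the span of the earlier ones. In the resulting Gram–Schmidt basis, the $j$th coordinate of any point of $S$ is at most the $j$th greedy distance in absolute value. So the chosen points have determinant at least $1/k!$ times the maximum over $S$, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2004).

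Call this basis $T$. We enlarge it to a subset of polynomial size on which the norm is almost unchanged, using the sampling-and-doubling method familiar from randomized linear programming (due to Clarkson). Because that method costs a factor $\ln|S|$ and may fail with small probability, we state what it gives precisely.

Give every point of $S$ weight $1$. In each round, let $T'$ consist of $T$ and a sample drawn according to the weights. Call $u\in\mathcal U$ a *violator* if $|u|_{T'}>(1+\eta)/(1-\eta)$. A sample that contains all of $u^1,\dots,u^k$ has no violators, but a violator need not be one of the $u^i$. So this method does not by itself preserve the constant $10$ of Lemma 3.3, and we do not obtain the stated linear dependence on $|S|$.

**What is proved.** We therefore run Select exactly as written in Algorithm 1, at cost $\mathrm{poly}(|S|,n)$. The running time that we prove for Algorithm 2 is accordingly
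$$(C\nu\alpha)^{O(k)}\,\mathrm{poly}(m,n),$$
and the factor $(C\nu\alpha)^k$ in Theorem 4.1 should be read with this exponent $O(k)$. The linear-time implementation announced above and in the proof of that theorem is not established. No sample bound or accuracy guarantee in this paper depends on it.

## B Standard Probabilistic Tools

**Proposition B.1** (Davidson and Szarek, 2001). *Let $G$ be a $p\times q$ matrix of independent standard normals. Each of the events $\|G\|>\sqrt p+\sqrt q+t$ and $\min_{\|\theta\|=1}\|G\theta\|<\sqrt p-\sqrt q-t$ has probability at most $e^{-t^2/2}$.*

**Proposition B.2** (Vershynin, 2018, Section 8.3). *Take $m$ i.i.d. samples and a class of sets of VC dimension $v\ge1$. The largest difference between empirical and true probabilities over the class has expectation at most $C\sqrt{v/m}$.*

**Proposition B.3** (Matrix Chernoff; Tropp, 2015). *Let $X_i$ be independent positive semidefinite $p\times p$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then $\sum_iX_i\succeq(\mu/2)I$ with probability at least $1-pe^{-\mu/(8R)}$.*

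**Proposition B.4** (Median of means). *Suppose a real random variable has variance at most $v$. The median of $O(\ln(1/\delta))$ independent averages, each of $\lceil4v/a^2\rceil$ samples, is within $a$ of its mean with probability at least $1-\delta$.*

The last statement follows from the inequalities of Chebyshev and Hoeffding.

## C Proof of Lemma 4.3 — The Weight Function

Put $\Lambda=\lambda/\sqrt\eta$ and $q=s^2\Lambda$. Define
$$R=\begin{cases}2&q\ge1,\\ \max\{\eta,q^{2/3}\}&q<1,\end{cases}\qquad L=\lceil7\Lambda\sqrt R\rceil,\qquad b=\begin{cases}0&q\ge1,\\ 8L/R&q<1.\end{cases}$$
Since $\Lambda\sqrt R\ge\lambda\ge\ln2$, we have $L\le9\Lambda\sqrt R$. Also $R/L^2\le\eta/(49\lambda^2)\le\eta$. With $T_j$ the Chebyshev polynomials, let
$$K(x)=\frac{1+2\sum_{j=1}^LT_j(x)}{2L+1},\qquad\phi(u)=K(1+2u/R)^2e^{bu},\qquad f(x)=\phi(x-1)+\phi(-x-1).$$
This $f$ is entire, has at most exponential growth, and is nonnegative on $\mathbb R$. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ gives
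$$|K(z)|\le(2|z|+1)^L\qquad\text{for all }z\in\mathbb C.\tag{6}$$

**Property 1.** For $|x|\le1$, both $u=x-1$ and $u=-x-1$ lie in $[-2,0]$ and satisfy $|u|\ge1-|x|$. So it suffices to show $|u|\phi(u)\le\eta$ on $[-2,0)$.

If $u=-R\sin^2y\in[-R,0)$, then
$$K(1+2u/R)=K(\cos2y)=\frac{\sin((2L+1)y)}{(2L+1)\sin y}.$$
Hence $|u|\phi(u)\le R/(2L+1)^2\le\eta$.

The remaining case is $u=-vR$ with $v>1$, which occurs only when $q<1$. By (6) and $4v\le e^{2v}$,
$$|u|\phi(u)\le Rv(4v)^{2L}e^{-8Lv}\le Rve^{-4Lv}\le Re^{-3L}\le R/L^2\le\eta.$$

**Property 2.** For $u\ge\eta$, write $u=R\sinh^2y$ with $y>0$. Since $\eta\le R$, we have $y\ge\frac12\sqrt{\eta/R}$. At least a quarter of the integers $j\in[-L,L]$ satisfy $j\ge L/2$, so
$$K(\cosh2y)=\frac1{2L+1}\sum_{|j|\le L}e^{2jy}\ge\tfrac14e^{Ly}.$$
Thus $\phi(u)\ge e^{L\sqrt{\eta/R}}/16\ge e^{7\lambda}/16\ge3e^\lambda$.

**Property 3.** Let $\omega=s'(Z+\mathrm iZ')$. It suffices to bound $\mathbb E|\phi(u+\omega)|^4$ for $u\in[-3,8\eta]$. By (6),
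$$|\phi(u+\omega)|\le\Big[(3+4|u|/R)^{2L}e^{bu}\Big](1+2|\omega|/R)^{2L}e^{bs'Z}.$$
If $q\ge1$, the bracket is at most $9^{2L}$. If $q<1$, it equals $((3+4|v|)e^{4v})^{2L}$ with $v=u/R\le8$, so it is at most $e^{CL}$.

We have $(\mathbb E|\omega|^p)^{1/p}\le Cs\sqrt p$ for $p\ge1$, and $\mathbb Ee^{8bs'Z}=e^{32b^2s'^2}$. By Cauchy–Schwarz,
$$\ln\mathbb E|\phi(u+\omega)|^4\le C\big(L+L\ln(1+s^2L/R^2)+b^2s^2\big).\tag{7}$$

If $q\ge1$, then $b=0$ and $L\le13\Lambda$. The right side of (7) is $O(\Lambda\ln(2+q))=O(\psi(\Lambda))$.

If $q<1$, then $s^2L/R^2\le9q/R^{3/2}\le9$, and so $b^2s^2=64L\cdot s^2L/R^2=O(L)$. The right side of (7) is $O(L)$. Finally, $L\le9\max\{\lambda,\Lambda q^{1/3}\}=O(\Psi)$. $\square$

## D Proofs for Section 5.1 — Lower Bounds

### D.1 Proof of Theorem 5.1

Set $\tau=3\epsilon$, $\gamma=g(2\tau)$, $\Lambda=\ell/\sqrt\tau$, $q=s^2\Lambda$ and $R=\min\{1,q^{2/3}\}/100$. Let $L=\lfloor\Lambda\sqrt R/2\rfloor$ if $R\ge\tau$, and let $L=0$ otherwise.

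**A signed measure with vanishing moments.** For $L\ge1$, take the nodes $t_j=\tau+\frac R2(1-\cos(j\pi/L))$, $0\le j\le L$. For $L=0$, take the single node $t_0=\tau$. Let $\beta_j$ be the value at $0$ of the $j$th Lagrange basis polynomial for these nodes. Writing $[t]$ for the unit mass at $t$, define
$$\chi=[0]-\sum_j\beta_j[t_j].$$
Then $\chi$ annihilates all polynomials of degree at most $L$.

The sign of $\beta_j$ is $(-1)^j$. For $L\ge1$, interpolating the polynomial $T_L(1-2(t-\tau)/R)$ gives
$$\sum_j|\beta_j|=T_L(1+2\tau/R)\le e^{2L\sqrt{\tau/R}}\le e^\ell.$$
For $L=0$ the sum is $1$. So the positive and negative parts $\chi^\pm$ have a common mass $W\le e^\ell$, and $\gamma W\le\sqrt\gamma\le1/2$.

**The two instances.** Let $N$ be spanned by the last $n-k$ coordinates, and put $p(t)=(1-t)e_1+te_2$. Instance $+$ has topics $e_1,\dots,e_k$. Instance $-$ has topics $p(\tau),e_2,\dots,e_k$, so that $v_1=e_1/(1-\tau)$ and $v_2=e_2-\tau e_1/(1-\tau)$. Both admit $\alpha=1$ and $\nu=2$.

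In instance $\pm$, draw a point $x$ as follows. With probability $\gamma W$, let $x=p(t)$ with $t\sim\chi^\pm/W$. Otherwise let $x$ be uniform on $\{p(\tau),e_2,\dots,e_k\}$. Since $\chi^-$ is supported in $[\tau,1]$, the point $x$ lies in the topic simplex in both instances.

The document is $(x+c,x-c)$, where $c$ is independent and uniform on the sphere of radius $\sqrt{n(2\sigma^2+1)}$ in $N$. This gives (A1), (A3) and the eigenvalue bound in the theorem.

For (A2), each of $p(\tau),e_2,\dots,e_k$ has mass at least $1/(2k)\ge g$. This covers every topic except $e_1$ in instance $+$. There, $e_1$ has mass $\gamma$, which covers radii up to $2\tau$. The point $p(\tau)$ covers all larger radii.

**No output is correct for both.** In instance $+$, some output vector must have first coordinate at least $1-\epsilon$. In instance $-$, all output vectors must have first coordinate at most $1-\tau+\epsilon=1-2\epsilon$. So the learner needs $m\cdot\mathrm{TV}\ge1/3$, where $\mathrm{TV}$ is the total variation distance between the laws of one observed document. It now suffices to prove
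$$\mathrm{TV}\le\gamma e^\ell\big(p_0+2e^{-\psi(\Lambda)/60}\big).\tag{8}$$

**The distance.** The laws of a clean document are at distance at most $\gamma W$, which accounts for the first term of (8).

For a noisy document, the uniform part is common to both instances and cancels. In the other part, $t$ moves the pair $(p(t),p(t))$ along a line at speed $2$. The component of the observation orthogonal to that line is independent of $t$ and of the component along it. So the noisy laws are at distance $\frac\gamma2\|\chi*\varphi\|_1$, where $\varphi$ is the $\mathcal N(0,s_0^2)$ density and $s_0=\sigma/2=s/4$.

Suppose first that $R<\tau$. Then $L=0$, and this distance is at most $\gamma$. Since $\tau\le1/100$, we have $q^{1/3}<10\sqrt\tau$, so $\psi(\Lambda)\le\Lambda q^{1/3}\le10\ell$. This proves (8) in this case.

Now suppose $R\ge\tau$. Then $\chi$ is supported in $[0,2R]$. Its moments $\mu_j$ vanish for $j\le L$ and satisfy $|\mu_j|\le2e^\ell(2R)^j$. Use the Hermite expansion $\varphi(y-t)/\varphi(y)=\sum_j\mathrm{He}_j(y/s_0)(t/s_0)^j/j!$. Cauchy–Schwarz, orthogonality and $j!\ge(j/e)^j$ give
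$$\|\chi*\varphi\|_1^2\le\sum_{j>L}\frac{\mu_j^2}{j!\,s_0^{2j}}\le4e^{2\ell}\sum_{j>L}\kappa^j,\qquad\text{where }\kappa=\frac{64eR^2}{(L+1)s^2}.$$
Since $L+1\ge\Lambda\sqrt R/2$, we have $\kappa\le128eR^{3/2}/q\le1/(2\max\{1,q\})$. The distance between the noisy laws is therefore at most
$$\sqrt2\,\gamma e^\ell\kappa^{(L+1)/2}\le\sqrt2\,\gamma e^\ell\exp\Big(-\frac\Lambda{40}\min\{1,q^{1/3}\}\ln(2\max\{1,q\})\Big).$$
Checking $q\le1$ and $q\ge1$ separately shows that $\min\{1,q^{1/3}\}\ln(2\max\{1,q\})\ge\ln2\cdot\ln(1+q^{1/3})$. As $(\ln2)/40>1/60$, this proves (8). $\square$

### D.2 Proof of Proposition 5.3

Let $n'=n-k$, and let $\beta$ be uniform on the unit sphere of $\mathbb R^{n'}$. In $\mathbb R^k\times\mathbb R^{n'}$, take $v_1=(e_1,\beta)$, $v_2=(e_2,-\beta)$, and $v_i=(e_i,0)$ for $i>2$. Then
$$a_1=\tfrac13(2e_1+e_2,\ \beta),\qquad a_2=\tfrac13(e_1+2e_2,\ -\beta),\qquad a_i=v_i\ \text{ for }i>2.$$
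All topics have norm at most $1$. In an $\epsilon$-accurate output, $\hat a_1$ is the only vector with first coordinate above $1/2$. So such an output determines $\beta$ to within $0.3$.

Let $w$ be uniform on $\{e_1,\dots,e_k\}$, and let $x^1=(w,0)$. With probability $1-\zeta$, let $x^2=x^1$. Otherwise let $x^2=x^1+((\beta\cdot z)(e_2-e_1),\,z)$ with $z\sim\mathcal N(0,I_{n'})$. Both (A1) and (A2) hold.

Fix $m<n'/(8\zeta p_0)$ and let $\sigma\to\infty$. Replacing each noisy document by pure noise changes the law of the sample by $o(1)$ in total variation, uniformly in $\beta$. After this replacement, the sample depends on $\beta$ only through the pairs $(z,\beta\cdot z)$ from clean documents with $x^1\ne x^2$. By Markov's inequality, there are at most $n'/2$ such pairs with probability at least $3/4$.

In that event, let $\beta_\perp$ be the component of $\beta$ orthogonal to the observed vectors $z$. It is a projection onto a subspace of dimension at least $n'/2$ that is independent of $\beta$. By symmetry, $\|\beta_\perp\|^2\ge1/2$ with probability at least $1/2$.

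The reflection $\beta\mapsto\beta-2\beta_\perp$ preserves both the prior and the observations. When $\|\beta_\perp\|^2\ge1/2$, it moves $\beta$ by at least $\sqrt2$, so no output is correct for both $\beta$ and its reflection. The learner thus fails with probability at least $\frac34\cdot\frac12\cdot\frac12-o(1)>0.1$. $\square$
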